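# Optimal Policies for ω-Regular Constraints via Greedy Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov decision processes with an ω-regular objective and an ω-regular constraint can require both randomisation and memory. Wagner, Witzman and Ong showed that a mixture of two policies tracking the specification automata is always optimal, and that one further bit of memory makes both policies deterministic. Their proof uses end-component collapsing, occupancy-measure linear programs and a splitting theorem for constrained MDPs. We prove the same result, with the same automata and the same bit, using none of these. The key step is a short inequality: the optimal value of a weighted recurrence objective is at most the weight of the targets reachable by greedy actions. Suitable tie-breaking among greedy actions is therefore optimal, and the constraint is handled by a convex polygon.

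## 1 Introduction

Markov decision processes (MDPs) model agents acting under uncertainty, and ω-regular languages describe their desired long-run behaviour (Baier & Katoen, 2008). When a task competes with a safety requirement, it is natural to maximise the probability of one specification whilst keeping that of another above a threshold. It then matters, for both planning and learning, how complicated an optimal policy has to be.

Wagner, Witzman & Ong (n.d.), henceforth WWO, answer this question in their Theorem 3 (recurrence) and Theorem 10 (all ω-regular specifications). This characterisation is their main structural result, and it underlies their learning guarantees. In this work, we give an elementary proof of both theorems.

| Step | WWO | This work |
|---|---|---|
| Bounding arbitrary policies | Collapsed MDP, occupancy measures, flow equations | One inequality for the value function |
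| Reducing to two policies | Splitting theorem | An edge of a polygon |
| Constructing the policies | Lifting from the collapsed MDP | Breaking ties among greedy actions |
| Passing to ω-regular specifications | A second collapse, linear program, splitting and lifting | Guessing the Rabin pairs late |

Table 1: Ingredients of the two proofs.

**Contributions.**

- We show directly that choosing uniformly among all greedy actions optimises any weighted sum of two recurrence probabilities, as does a deterministic one-bit rule.
- We deduce both sufficient policy classes for constrained recurrence (Theorem 4), with no feasibility margin.
- We extend them to ω-regular specifications by a limit argument (Theorem 8), so that end components are not needed at any stage.

**Related Work.** Courcoubetis & Yannakakis (1998) optimise weighted sums of ω-regular probabilities. Etessami et al. (2008) and Forejt et al. (2011) treat the multi-objective problem through end components and linear programming. WWO combine this approach with the splitting theorem of Feinberg & Rothblum (2012). A second proof for recurrence (Wagner et al., 2025) keeps the collapse and the occupancy measures, and invokes a theorem on constrained average rewards.

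Handling several objectives through weighted sums and convexity is classical (Beutler & Ross, 1985; Forejt et al., 2012), and our Lemma 1 is of this standard kind. Main & Randour (2025) use convexity to show that finite mixtures of deterministic policies suffice for very general payoffs, without bounding the memory of the components.

Optimality arguments based on value-preserving actions go back to Dubins & Savage (1965). Closest to ours is that of Gimbert & Horn (2008) for games with tail objectives. They delete value-decreasing moves and conclude using Lévy's law and a limit of expected values. Our Lemma 2 is a weak form of their deletion principle, which admits a shorter proof and is all that recurrence requires.

Chatterjee et al. (2004) show that stochastic stationary policies suffice for Muller objectives. Following shortest paths along optimal actions, and alternating between Büchi targets, are textbook devices (Baier & Katoen, 2008). Limit-deterministic automata are likewise standard for MDPs (Sickert et al., 2016; Hahn et al., 2020). We take the particular automata, product and augmentation from WWO.

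## 2 Problem Statement

Fix an MDP $\mathcal M=(S,A,\mathrm{Act},\mu,P)$ with finitely many states and actions, non-empty sets $\mathrm{Act}(s)$ of enabled actions, initial distribution $\mu$ and transition kernel $P$. For a run $\rho=s_0a_0s_1a_1\cdots$, let $\mathrm{Inf}(\rho)$ be the set of states occurring infinitely often. A labelling $\ell:S\to2^{\mathcal{AP}}$ into a finite alphabet gives the word $\ell(\rho)=\ell(s_0)\ell(s_1)\cdots$.

**Policies and Mixtures.** A *policy* consists of a countable memory set, an initial distribution on it, and a kernel that draws an enabled action and a new memory from the current state and memory. This includes all history-dependent policies. A policy is *stationary* if its memory is a singleton, and *deterministic* if all its distributions are Dirac. We write $\mathbb P^\pi$ for the law of the run, and $\mathbb P^\pi_s,\mathbb E^\pi_s$ when it starts in $s$. The *mixture* $\lambda\pi_1+(1-\lambda)\pi_2$ tosses one coin at the start to choose a policy, so its law is $\lambda\mathbb P^{\pi_1}+(1-\lambda)\mathbb P^{\pi_2}$.

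**Objectives and Constraints.** Given $p\in[0,1]$, the problem is to maximise $J(\pi)$ subject to $J'(\pi)\ge p$. For ω-regular languages $L,L'$ we take

$$J(\pi)=\mathbb P^\pi[\ell(\rho)\in L],\qquad J'(\pi)=\mathbb P^\pi[\ell(\rho)\in L'],\tag{C-ω-Regular}$$

and for *targets* $F,F'\subseteq S$ we take

$$J(\pi)=\mathbb P^\pi[\mathrm{Inf}(\rho)\cap F\ne\emptyset],\qquad J'(\pi)=\mathbb P^\pi[\mathrm{Inf}(\rho)\cap F'\ne\emptyset].\tag{C-Recurrence}$$

An instance is *feasible* if some policy meets the constraint. For $w\in[0,1]$, put $J_w:=wJ+(1-w)J'$.

**Augmented MDP.** The MDP $\mathcal M_{\rm aug}$ adds to the state a bit, initially $0$. A step taken from $F$ sets the bit to $0$, a step from $F'\setminus F$ sets it to $1$, and other steps preserve it. Stationary policies for $\mathcal M_{\rm aug}$ are thus one-bit policies for $\mathcal M$.

**Standard Facts.** Besides Fatou's lemma and the strict separation of a point from a closed convex set, we use only the following.

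- **(F1)** In a finite Markov chain, almost surely every positive-probability successor of a state visited infinitely often is also visited infinitely often.
- **(F2)** *Lévy's zero–one law* (Williams, 1991, §14.2). For a measurable set $E$ of runs, $\mathbb P^\pi[E\mid s_0a_0\cdots s_n]\to\mathbf 1_E$ almost surely.
- **(F3)** Every ω-regular language is recognised by a deterministic Rabin automaton (Safra, 1988). This has a finite state set $D$, an initial state $d_0$, a total transition function $\delta$, and pairs $(F_i,U_i)_{1\le i\le m}$ of subsets of $D$. It accepts a word if its run *satisfies* some pair $i$, meaning that it visits $F_i$ infinitely often and $U_i$ finitely often.

The last two are needed only in Section 4.

## 3 Greedy Actions and Optimal Policies

We first remove the constraint. The following lemma applies to both problems. Proofs for this section are in Section 6.

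**Lemma 1 (Two Policies).** *Let $\Sigma$ be a finite set of policies which, for each $w\in[0,1]$, contains a maximiser of $J_w$ over all policies. Then every feasible instance has an optimal solution that is a mixture of two members of $\Sigma$.*

Now consider Problem (C-Recurrence) and fix $w$. For $X\subseteq S$, define the monotone function

$$\varphi(X):=w\,\mathbf 1_{\{X\cap F\neq\emptyset\}}+(1-w)\,\mathbf 1_{\{X\cap F'\neq\emptyset\}}\in[0,1].$$

Then $J_w$ is the expectation of $f(\rho):=\varphi(\mathrm{Inf}(\rho))$. Define the *value* of a state and the *gap* of an enabled action by

$$V(s):=\sup_\pi\mathbb E_s^\pi[f],\qquad \Delta(s,a):=V(s)-\sum_{t\in S}P(t\mid s,a)V(t).$$

An action is *greedy* if its gap is zero. The *greedy graph* has an edge $s\to t$ whenever $P(t\mid s,a)>0$ for some action $a$ that is greedy at $s$. Let $R(s)$ be the set of states reachable from $s$ in this graph, including $s$.

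**Lemma 2 (Greedy Reachability).** *Every state $s$ has a greedy action, and $V(s)\le\varphi(R(s))$.*

Greedy play preserves the expected value, so the lemma suggests playing greedily and revisiting every target that remains reachable. Call a target $T\in\{F,F'\}$ *available* at $s$ if it meets $R(s)$. In that case, fix a greedy action $a_T(s)$ which has a successor strictly closer to $T$ in the greedy graph. If $s\in T$, any greedy action will do. We consider two policies.

- The stationary policy $\sigma_{\rm unif}$ chooses uniformly among all greedy actions.
- The deterministic stationary policy $\sigma_{\rm bit}$ for $\mathcal M_{\rm aug}$ acts as follows at $(s,b)$. If both targets are available, it plays $a_{F'}(s)$ when $b=0$ and $a_F(s)$ when $b=1$. If only $T$ is available, it plays $a_T(s)$. Otherwise it plays a fixed greedy action.

**Proposition 3.** *Both $\sigma_{\rm unif}$ and $\sigma_{\rm bit}$ maximise $J_w$ over all policies.*

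As $w$ varies, each construction produces only finitely many policies. Lemma 1 therefore yields Theorem 3 of WWO.

**Theorem 4.** *If Problem (C-Recurrence) is feasible, its optimum is attained by a mixture of two stochastic stationary policies. It is also attained by a mixture of two deterministic stationary policies for $\mathcal M_{\rm aug}$.*

**Example 5.** As in WWO's Example 2, let a central state offer two actions, leading to $F=\{t\}$ and $F'=\{t'\}$ respectively, and let both $t$ and $t'$ return to the centre. Then $V\equiv1$ and every action is greedy. Always choosing the first action earns only $w$, so tie-breaking matters. The policy $\sigma_{\rm unif}$ randomises and $\sigma_{\rm bit}$ alternates, and both earn $1$.

## 4 Extension to ω-Regular Specifications

We recall WWO's construction. Take a Rabin automaton for $L$ as in (F3). The limit-deterministic Büchi automaton $\mathcal A$ has states

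$$Q:=D\times\{\top,\bot,1,\dots,m\}$$

and starts in $(d_0,\top)$. We call the second component the *flag*. Reading a letter in $(d,i)$ updates $d$ by $\delta$. It preserves the flag, except that $i\in\{1,\dots,m\}$ becomes $\bot$ if $d\in U_i$. An $\epsilon$-transition may replace $\top$ by any other flag. The accepting states are the $(d,i)$ with $1\le i\le m$ and $d\in F_i$.

An accepting run of $\mathcal A$ must select a satisfied pair $i$ after the last visit to $U_i$, and any such selection is accepting. Hence $\mathcal A$ recognises $L$. Construct $\mathcal A'$, with states $Q'$, from $L'$ in the same way.

The *product* $\mathcal M^\otimes$ has states $S\times Q\times Q'$, with initial state drawn from $\mu$ and the initial automaton states. An action $a\in\mathrm{Act}(s)$ moves $s$ according to $P$ whilst both automata read $\ell(s)$. When both flags are $\top$, there are also *jump* actions, which take an $\epsilon$-transition in each automaton and leave $s$ fixed. A run contains at most one jump.

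The targets $F^\otimes$ and $(F')^\otimes$ consist of the states where $\mathcal A$, respectively $\mathcal A'$, is accepting. Write $J_w^\otimes$ for the weighted recurrence objective of the product.

A policy for the product must guess which Rabin pairs will be satisfied. If it waits long enough, the most likely guess is almost always correct. Proofs are in Section 7.

**Lemma 6 (Late Guessing).** *For every policy $\pi$ for $\mathcal M$ and every $w\in[0,1]$, we have $J_w(\pi)\le\sup_{\sigma}J^\otimes_w(\sigma)$, where $\sigma$ ranges over policies for $\mathcal M^\otimes$.*

Conversely, a policy for $\mathcal M$ can keep the automata in memory.

**Lemma 7 (Projection).** *Every stationary policy $\sigma$ for $\mathcal M^\otimes$ induces a policy $\widehat\sigma$ for $\mathcal M$ with memory $Q\times Q'$ such that $J_w(\widehat\sigma)\ge J_w^\otimes(\sigma)$ for all $w\in[0,1]$. The same holds for deterministic stationary $\sigma$ on $(\mathcal M^\otimes)_{\rm aug}$, with $\widehat\sigma$ deterministic and memory $Q\times Q'\times\{0,1\}$.*

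By Proposition 3, the supremum in Lemma 6 is attained by policies of both kinds. This yields Theorem 10 of WWO.

**Theorem 8.** *If Problem (C-ω-Regular) is feasible, its optimum is attained by a mixture of two policies with memory $Q\times Q'$. It is also attained by a mixture of two deterministic policies with memory $Q\times Q'\times\{0,1\}$.*

## 5 Concluding Remarks

The sufficient policy classes for constrained ω-regular optimisation follow from greedy tie-breaking and planar convexity. Two components suffice because an edge has two endpoints, and one bit suffices because there are two targets to alternate between. Our argument concerns the existence and form of optimal policies. WWO's linear program also computes them, and we have not revisited their learning algorithm or discounted reduction.

## References

Christel Baier and Joost-Pieter Katoen. *Principles of Model Checking*. MIT Press, 2008.

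Frederick J. Beutler and Keith W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112, 1985.

Krishnendu Chatterjee, Luca de Alfaro, and Thomas A. Henzinger. Trading memory for randomness. In *QEST*, pp. 206–217, 2004.

Costas Courcoubetis and Mihalis Yannakakis. Markov decision processes and regular events. *IEEE Transactions on Automatic Control*, 43(10), 1998.

Lester E. Dubins and Leonard J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

Kousha Etessami, Marta Kwiatkowska, Moshe Y. Vardi, and Mihalis Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4, 2008.

Eugene A. Feinberg and Uriel G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1):129–153, 2012.

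Vojtěch Forejt, Marta Kwiatkowska, Gethin Norman, David Parker, and Hongyang Qu. Quantitative multi-objective verification for probabilistic systems. In *TACAS*, pp. 112–127, 2011.

Vojtěch Forejt, Marta Kwiatkowska, and David Parker. Pareto curves for probabilistic model checking. In *ATVA*, 2012.

Hugo Gimbert and Florian Horn. Optimal strategies in perfect-information stochastic games with tail winning conditions. arXiv:0811.3978, 2008.

Ernst Moritz Hahn, Mateo Perez, Sven Schewe, Fabio Somenzi, Ashutosh Trivedi, and Dominik Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. In *TACAS*, pp. 306–323, 2020.

James C. A. Main and Mickael Randour. Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296, 2025.

Shmuel Safra. On the complexity of ω-automata. In *FOCS*, 1988.

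Salomon Sickert, Javier Esparza, Stefan Jaax, and Jan Křetínský. Limit-deterministic Büchi automata for linear temporal logic. In *CAV*, pp. 312–332, 2016.

Dominik Wagner, Leon Witzman, and Luke Ong. Constrained reinforcement learning beyond rewards via ω-regular specifications. Manuscript, n.d.

Dominik Wagner, Leon Witzman, and Luke Ong. Near-optimal reinforcement learning for constrained recurrence objectives. arXiv:2511.19849, 2025.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

# Supplementary Materials

## 6 Supplementary Materials for Section 3

### 6.1 Proof of Lemma 1

Let $K\subseteq\mathbb R^2$ be the convex hull of the points $(J(\sigma),J'(\sigma))$ for $\sigma\in\Sigma$. We claim that for every policy $\pi$, the point $y=(J(\pi),J'(\pi))$ is coordinatewise at most some point of $K$.

Otherwise $y$ lies outside the closed convex set $K-\mathbb R^2_{\ge0}$, so some $u\ne0$ satisfies

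$$u\cdot y>\sup\{u\cdot z: z\in K-\mathbb R^2_{\ge0}\}.$$

The supremum is finite, which forces $u\ge0$. After scaling, $u=(w,1-w)$ with $w\in[0,1]$. Then $J_w(\pi)>\max_{\sigma\in\Sigma}J_w(\sigma)$, contrary to the hypothesis.

By the claim and feasibility, the compact set $\{z\in K:z_2\ge p\}$ is non-empty. Let $z^*$ maximise the first coordinate on it. By the claim again, $z_1^*\ge J(\pi)$ for every feasible $\pi$.

The point $z^*$ is not interior to $K$, since otherwise it could be moved to the right. It therefore lies on an edge of the polygon $K$, where we count $K$ itself as an edge if it is a segment or a point. The endpoints of this edge come from two members of $\Sigma$, possibly equal, and a mixture of these attains $z^*$. □

### 6.2 Proof of Lemma 2

Deleting a finite prefix of a run does not change $f$. This has two consequences. First, $\Delta(s,a)\ge0$, because one may play $a$ and then follow an arbitrarily near-optimal policy from the successor. Second, for every policy $\pi$ and every $n$,

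$$\mathbb E_s^\pi[f]\;\le\;\mathbb E_s^\pi[V(s_n)]\;=\;V(s)-\mathbb E_s^\pi\Big[\sum_{k<n}\Delta(s_k,a_k)\Big].\tag{1}$$

The inequality holds because, conditionally on the history up to $s_n$, the continuation of $\pi$ is a policy started in $s_n$. The equality telescopes the definition of $\Delta$. Taking $n=1$ and the supremum over $\pi$ gives $\min_a\Delta(s,a)\le0$, so a greedy action exists.

Choose $c>0$ no larger than any of the finitely many positive gaps. Given $\pi$, let $x$ be the probability that, started in $s$, it ever plays a non-greedy action. Then

$$\mathbb E_s^\pi[f]\le V(s)-cx\qquad\text{and}\qquad\mathbb E_s^\pi[f]\le\varphi(R(s))+x.$$

The first bound is (1) as $n\to\infty$. The second holds because a run using only greedy actions stays in $R(s)$, and any other run earns at most $1$. Adding $c$ times the second bound to the first eliminates $x$:

$$(1+c)\,\mathbb E_s^\pi[f]\le V(s)+c\,\varphi(R(s)).$$

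Taking the supremum over $\pi$ gives $V(s)\le\varphi(R(s))$. □

### 6.3 Proof of Proposition 3

Let $\sigma$ be either policy. It plays only greedy actions, so almost surely the states $t\in\mathrm{Inf}(\rho)$ are mutually reachable in the greedy graph and share one set $R:=R(t)$. We show that almost surely

$$\text{every target that meets }R\text{ also meets }\mathrm{Inf}(\rho).\tag{2}$$

This suffices. For all large $n$ we have $s_n\in\mathrm{Inf}(\rho)$, so $V(s_n)\le\varphi(R)\le f(\rho)$ by Lemma 2 and (2). Fatou's lemma applied to $1-V(s_n)$, and the equality in (1), give

$$\mathbb E_s^\sigma[f]\ge\limsup_n\mathbb E_s^\sigma[V(s_n)]=V(s).$$

Averaging over $s\sim\mu$ shows that $\sigma$ maximises $J_w$.

*Proof of (2) for $\sigma_{\rm unif}$.* By (F1), $\mathrm{Inf}(\rho)$ is closed under the edges of the greedy graph, so it contains $R$.

*Proof of (2) for $\sigma_{\rm bit}$.* Fix a run satisfying (F1) in the Markov chain on $S\times\{0,1\}$. Say that it *aims at* a target $T$ meeting $R$ if $a_n=a_T(s_n)$ for all large $n$. In that case $T$ meets $\mathrm{Inf}(\rho)$. Indeed, take $t\in\mathrm{Inf}(\rho)$ closest to $T$. Some pair $(t,b)$ recurs, and the action there is $a_T(t)$. If $t\notin T$, then (F1) puts a strictly closer state in $\mathrm{Inf}(\rho)$, a contradiction.

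If no target meets $R$, there is nothing to prove. If exactly one does, the run aims at it. If both do, there are three cases.

- The bit changes infinitely often. Then both targets are visited infinitely often.
- The bit is eventually $0$. Then the run aims at $F'$ and visits it infinitely often. As the bit stays $0$, all late visits to $F'$ also lie in $F$.
- The bit is eventually $1$. Then the run aims at $F$ and visits it infinitely often. Each visit resets the bit, so this case cannot occur. □

### 6.4 Proof of Theorem 4

Let $\Sigma_1$ consist of the stationary policies that, in each state, are uniform on a non-empty set of enabled actions. Let $\Sigma_2$ consist of the deterministic stationary policies for $\mathcal M_{\rm aug}$. Both sets are finite. By Proposition 3, each contains a maximiser of $J_w$ for every $w$. Apply Lemma 1 to each. □

## 7 Supplementary Materials for Section 4

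### 7.1 Proof of Lemma 6

For a run $\rho$ of $\mathcal M$, let $d_0d_1\cdots$ be the run of the Rabin automaton for $L$, so that $d_{k+1}=\delta(d_k,\ell(s_k))$. Let $I$ be the least index of a pair it satisfies, or $\bot$ if there is none. Define $I'$ likewise for $L'$.

Let $Z_n$ be a most probable value of $(I,I')$ under $\mathbb P^\pi$ given $s_0a_0\cdots s_n$, with ties broken in a fixed order. Applying (F2) to the finitely many events $\{(I,I')=z\}$ shows that almost surely $Z_n=(I,I')$ for all large $n$.

Let $\pi_n$ be the policy for $\mathcal M^\otimes$ that follows $\pi$, except that after $n$ actions it inserts the jump to the flags $Z_n$. Its run is a function $\rho^{(n)}$ of an underlying run $\rho\sim\mathbb P^\pi$.

For almost every $\rho$ with $\ell(\rho)\in L$, all large $n$ satisfy both $Z_n=(I,I')$ and $d_k\notin U_I$ for every $k\ge n$. For such $n$, the first flag of $\rho^{(n)}$ remains $I$ after the jump, so $\rho^{(n)}$ visits $F^\otimes$ infinitely often. The same holds for $L'$ and $(F')^\otimes$. By Fatou's lemma, $J_w(\pi)\le\liminf_nJ_w^\otimes(\pi_n)$. □

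### 7.2 Proof of Lemma 7

The policy $\widehat\sigma$ stores the two automaton states, and in the augmented case the bit, initialised as in the product. At each step it draws an action from $\sigma$. If this is a jump, it updates its memory as the product would and draws again. No second jump is enabled, so it now holds an action of $\mathcal M$. It plays that action and updates its memory once more. None of these updates depends on the successor state in $\mathcal M$, so $\widehat\sigma$ is a policy with the stated memory. It is deterministic if $\sigma$ is.

The run $\rho$ of $\widehat\sigma$ is thus the projection of a run of $\sigma$, with any jump deleted. Suppose the latter run visits $F^\otimes$ infinitely often. Then its first flag was set to some $i\in\{1,\dots,m\}$ and never became $\bot$. The Rabin run therefore visits $F_i$ infinitely often and avoids $U_i$ after the jump, so $\ell(\rho)\in L$. The same holds for $L'$, whence $J_w(\widehat\sigma)\ge J_w^\otimes(\sigma)$. □

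### 7.3 Proof of Theorem 8

Let $\Sigma$ be either of the finite sets of Section 6.4, formed for $\mathcal M^\otimes$. For each $w$, Proposition 3 provides $\sigma\in\Sigma$ maximising $J_w^\otimes$. By Lemmas 6 and 7, every policy $\pi$ for $\mathcal M$ satisfies

$$J_w(\pi)\le J_w^\otimes(\sigma)\le J_w(\widehat\sigma).$$

Lemma 1 therefore applies to the finite set $\{\widehat\sigma:\sigma\in\Sigma\}$. The two choices of $\Sigma$ give the two assertions. □
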